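\documentclass[aps,pre,showpacs]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Bin}{\mathrm{Bin}}
\begin{document}

\title{Mean sensitivity and fixed-point clustering in
negation-symmetric random Boolean networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random Boolean networks in which $M\sim\alpha N$ of the $N$
variables, $0<\alpha<1$, are regulated by $K$-input functions. The
functions are drawn independently from any law invariant under
negation of inputs and output. In a complex regulatory phase, all but
$o(2^{N-M})$ fixed points lie in macroscopically separated clusters,
each exponentially smaller than $2^{N-M}$. We prove that such a phase
occurs for some $\alpha$ if and only if the mean sensitivity $\lambda$
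of the functions exceeds one. We also determine the exact density at
which external variables freeze in typical clusters, the size of these
clusters to leading order as $\alpha\to1$, and the limit law of the
number of fixed points. For $\lambda<1$ and $\alpha$ near one there is
with high probability at most one cluster. This refutes the
conjectures of Correale {\it et al.} that only pure AND-OR networks
lack a clustered phase extending up to $\alpha=1$.
\end{abstract}

\pacs{05.20.-y, 87.16.-b, 02.50.-r}
\maketitle

\section{Introduction}

A cell responds to many changes in its environment by adjusting a few
genes, whereas a change of cell type reorganises a large part of its
expression pattern. One would like to know which regulatory rules
permit many stationary patterns that cannot be turned into one another
by small adjustments. Kauffman's {\it Boolean networks} (BN)
\cite{Kauffman} give this question a precise form: each gene is on or
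off, and the stationary patterns are the fixed points of a system of
Boolean equations.

Most work on random BN concerns their dynamics, where the mean
sensitivity of the functions separates order from chaos
\cite{DP,SK}. Correale, Leone, Pagnani, Weigt and Zecchina
\cite{CLPWZ,letter} treated the fixed points as solutions of a
constraint satisfaction problem; see also \cite{CJB}. For networks
with a fraction $\alpha$ of regulated genes, their cavity analysis
predicts an entropy $(1-\alpha)\ln2$ and a {\it complex regulatory
phase} $\alpha_d<\alpha<1$ with exponentially many separated clusters.
They computed $\alpha_d$ analytically for XOR-type networks and
numerically in other cases. They conjectured that AND-OR is the only
class of true $K$-input functions without this phase, and that any
admixture of a clustering class restores it.

Leone {\it et al.} \cite{LPPZ} then computed two moments of the number
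of fixed points for $K=2$, leaving the quenched entropy open. Marcus
{\it et al.} \cite{MTBD} recently studied networks without external
variables, which have $O(1)$ fixed points away from criticality. They
found one cluster in the ordered phase and possibly several in the
chaotic phase. Among other random constraint problems, clusters are
rigorously understood for linear equations \cite{AM,IKKM}, and
shattering is proved for $k$-SAT with large $k$ \cite{AC,WYYZ}.
Molloy and Restrepo \cite{MR} found the exact freezing threshold for a
family of problems with large constraints, in each of which at most
one single flip causes a violation. A regulatory constraint is
violated by flipping its output or any sensitive input, so their
theorem does not apply.

Here we prove that a complex phase exists exactly when the mean
sensitivity exceeds one, for every $K$ and every negation-symmetric
ensemble. Sec.~\ref{sec:model} defines the model and states the
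results. Sec.~\ref{sec:easy} treats the easy phase and
Sec.~\ref{sec:complex} the complex one. Sec.~\ref{sec:K} evaluates the
criterion and gives counterexamples to both conjectures.
Sec.~\ref{sec:concl} lists what remains open, and the fixed points are
counted in App.~\ref{app:count}.

\section{The model}
\label{sec:model}

There are $N$ Boolean variables. Of these, $M$ are {\it regulated} and
$n=N-M$ are {\it external}, with $M/N\to\alpha\in(0,1)$. A regulated
variable $a$ is the output of a {\it gate}, also called $a$, which
imposes
\begin{equation}
x_a=F_a(x_{a_1},\dots,x_{a_K}) .
\end{equation}
The $K$ {\it slots} of each gate are wired to independent uniform
variables. The functions are drawn independently from a fixed law
that is invariant under negating any input and under negating the
output. This covers all mixtures of the uniformly weighted classes of
\cite{CLPWZ}. These assumptions hold throughout, and ``w.h.p.'' means
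with probability tending to one as $N\to\infty$. Forbidding repeated
variables within a gate is a conditioning of probability bounded away
from zero, so it preserves statements that hold w.h.p.

Let $S$ be the set of fixed points and $Z=|S|$. Every configuration is
a fixed point with probability $2^{-M}$, so $\EE Z=2^n$. We use the
following terms.
\begin{itemize}
\item An {\it $r$-cluster} is a connected component of $S$ when points
at Hamming distance at most $r$ are joined. A variable is {\it frozen}
in a cluster if it is constant there.
\item A set of fixed points is {\it negligible} if its size divided by
$2^n$ tends to zero in probability.
\item The ensemble is {\it complex at $\alpha$} if, for some
$\eta,c>0$, the union of the $\eta N$-clusters with more than
$2^{(1-c)n}$ points is negligible.
\end{itemize}

For $T\subseteq\{1,\dots,K\}$ put $F^*(T)=F(1_T)\oplus F(0)$. Let
$J_\delta$ contain each slot independently with probability $\delta$,
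and define
\begin{align}
\lambda&=\sum_j\PP[F^*(\{j\})=1], &
\phi(\delta)&=\PP[F^*(J_\delta)=1],\nonumber\\
f(p)&=\PP[F^*(T)=0\ \ \forall\,T\subseteq J_{1-p}], &
b(p)&=\sum_j\PP[F^*(T\cup\{j\})=1\ \ \forall\,T\subseteq J_{1-p}].
\end{align}
By symmetry, $\lambda$ is the {\it mean sensitivity}: at any input, it
is the expected number of single flips that change the output.
Flipping inputs one at a time gives $\phi(\delta)\le\lambda\delta$.
The map
\begin{equation}
\label{eq:wp}
\Phi_\alpha(p,q)=\Big(1-[1-\alpha f(p)]\,e^{-\alpha q b(p)},\
1-e^{-\alpha q b(p)}\Big)
\end{equation}
is non-decreasing in $p$, $q$ and $\alpha$. Its iterates from $(1,1)$
therefore decrease to its largest fixed point $(p_\alpha,q_\alpha)$,
which dominates every $w\in[0,1]^2$ with $\Phi_\alpha(w)\ge w$. Set
\[
q_\alpha^-=\lim_{\alpha'\uparrow\alpha}q_{\alpha'},\qquad
\alpha_f=\inf\big(\{\alpha<1:q_\alpha>0\}\cup\{1\}\big).
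\]
By monotonicity, $q_\alpha^-=q_\alpha$ for all but countably many
$\alpha$. Finally, let $\zeta(\mu)$ be the largest root of
$\zeta=1-e^{-\mu\zeta}$. It is positive exactly when $\mu>1$.

\subsection{Main results}

\begin{theorem}
\label{th:main}
The fixed points are organised as follows.
\begin{itemize}
\item[(a)] If $\alpha\lambda<1$, there is a constant $C$ such that the
fixed points outside the largest $(C\ln N)$-cluster are negligible.
\item[(b)] If $\lambda<1$ and $\alpha$ is close enough to one, then
w.h.p.\ there is at most one $(\ln^2N)$-cluster.
\item[(c)] For every $\alpha$ and $\epsilon>0$ there is $\eta>0$ with
the following property. If $\ln N\le r\le\eta N$, then all but a
negligible set of fixed points lie in $r$-clusters $\mathcal C$ with
\begin{gather}
(q_\alpha^--\epsilon)\,n\le
\#\{\text{external variables frozen in }\mathcal C\}
\le(q_\alpha+\epsilon)\,n,\label{eq:frozen}\\
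2^{(1-\zeta(\alpha\lambda)-\epsilon)n}\le|\mathcal C|\le
2^{(1-q_\alpha^-+\epsilon)n}.\label{eq:size}
\end{gather}
\item[(d)] We have $q_\alpha\le\zeta(\alpha\lambda)$, and
$q_\alpha\to\zeta(\lambda)$ as $\alpha\to1$. If $\lambda>1$, then
$\alpha_f<1$ and $1\le\lambda\alpha_f\le c_K$, where
$c_K=\inf_{y>0}y/(1-e^{-y})^K$.
\end{itemize}
\end{theorem}

Thus $\alpha_f$ is the exact freezing threshold of the external
variables. Moreover, the bounds (\ref{eq:size}) meet as $\alpha\to1$.
The {\it complexity} of the cluster of a typical fixed point is
\begin{equation}
\label{eq:slope}
\frac1N\ln\frac{2^n}{|\mathcal C|}=[\zeta(\lambda)+o(1)]\,(1-\alpha)\ln2
\qquad(N\to\infty,\text{ then }\alpha\to1).
\end{equation}
The next theorem shows that $2^n$ is the correct scale of comparison.

\begin{theorem}
\label{th:count}
The equation $\delta=(1-\alpha)/2+\alpha\phi(\delta)$ has a unique root
$\delta_*\in[0,1]$, and $\kappa=\alpha\phi'(\delta_*)$ lies in $[0,1)$.
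The ratio $Z/2^n$ converges in distribution to the variable $W$ of
Eq.~(\ref{eq:W}), with $\EE W=1$ and $\EE W^2=1/(1-\kappa)$. Suppose
also that $\alpha f(p)<p$ on $(0,1]$ and that no function of the
ensemble is a single input or its negation. Then $W>0$ almost surely,
so $N^{-1}\ln Z\to(1-\alpha)\ln2$ in probability.
\end{theorem}

\begin{corollary}
The ensemble is complex at some $\alpha<1$ if and only if $\lambda>1$.
In that case it is complex at every $\alpha\in(\alpha_f,1)$ and at no
$\alpha<1/\lambda$.
\end{corollary}

\begin{proof}
For $\alpha>\alpha_f$ we have $q_\alpha^->0$, so (\ref{eq:size}) shows
that the ensemble is complex. By (d), such $\alpha$ exist when
$\lambda>1$. If $\alpha\lambda<1$, part (a) and Theorem~\ref{th:count}
give a cluster of at least $2^n/4$ points with probability bounded
away from zero.
\end{proof}

\subsection{The network seen from a fixed point}

We use planting, as in \cite{AC}. Let $\PP^*$ be the law of the network
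conditioned on $0\in S$. Under $\PP^*$ the gates are still independent,
the wiring is uniform, and the functions are copies of $F^*$. For any
$x$, replacing $F_a(z)$ by $F_a(z\oplus x)\oplus x_a$ preserves $\PP$
and translates $S$ by $x$. We call this {\it centring} at $x$. It
follows that, for every event $\mathcal B$,
\begin{equation}
\label{eq:plant}
\EE\,\#\{x\in S:\text{the network centred at $x$ is in }\mathcal B\}
=2^n\,\PP^*(\mathcal B).
\end{equation}
A property that holds for $0$ w.h.p.\ under $\PP^*$ therefore fails
only for a negligible set of fixed points.

Under $\PP^*$ we identify a configuration with its set of ones. The
expected number of fixed points with $j$ external and $k$ regulated
elements is
\begin{equation}
\label{eq:first}
\binom nj\,\PP\Big[\Bin\big(M,\phi(\tfrac{j+k}N)\big)=k\Big].
\end{equation}

\section{The easy phase}
\label{sec:easy}

\subsection{Propagation of a single flip}

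A slot is {\it sensitive} at a configuration $x$ if changing that
argument alone changes the value of its function. The {\it avalanche}
$D$ of a variable $v$ is the smallest set that contains $v$ and the
output of every gate with a sensitive slot wired into the set. Fix a
cut-off $R$. We say that $x$ is {\it $v$-free} if $|D|\le R$, no gate
has two slots wired into $D$, and gate $v$, if it exists, has none.
Put $I_vx=x\oplus1_D$ if $x$ is $v$-free, and $I_vx=x$ otherwise.

If $x$ is $v$-free, a gate $a\ne v$ has its output in $D$ exactly when
flipping $D$ changes the value of $F_a$. The slots wired into $D$ keep
their sensitivity after the flip, because the other arguments of their
gates do not change. Hence $I_v$ is an involution of $\{0,1\}^N$ that
preserves $v$-freeness. On a $v$-free configuration it acts as follows.
\begin{itemize}
\item If $v$ is external, $I_v$ flips $v$ and no other external
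variable, and it preserves the set of violated gates.
\item If $v$ is regulated, $I_v$ switches gate $v$ between satisfied
and violated, and preserves the status of all other gates.
\end{itemize}

\begin{lemma}
\label{le:free}
Under $\PP^*$, the probability that $0$ is $v$-free tends to
$1-\zeta(\alpha\lambda)$ as $N\to\infty$ and then $R\to\infty$. If
$\alpha\lambda<1$ and $R=C\ln N$ with $C$ large, it is $1-O(1/N)$.
\end{lemma}

\begin{proof}
A free avalanche of size $s$ is a tree rooted at $v$. Its other
vertices can be chosen in $\binom{M}{s-1}$ ways, or $\binom{M-1}{s-1}$
if $v$ is regulated, and the tree in $s^{s-2}$ ways. Each of these
$s-1$ gates is attached as prescribed with probability
$(\lambda/N)(1-s/N)^{K-1}$. Every gate outside $D$ must have no slot in
$D$ or a single insensitive one, which has probability
$1-\lambda s/N+O(s^2/N^2)$. Gate $v$ contributes $(1-s/N)^K$. With
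$\mu=\lambda M/N$, the product is
\[
\frac{(\mu s)^{s-1}e^{-\mu s}}{s!}\,[1+O(s^2/N)] .
\]
The first factor is the law of the total progeny of a Poisson$(\mu)$
branching process. It sums to $1-\zeta(\mu)$ and has an exponential
tail for $\mu<1$.
\end{proof}

\subsection{Connected differences between fixed points}

Work under $\PP^*$, and join two elements of a fixed point if they
occur in a common gate, as inputs or output. Each gate meets at most
one of the resulting {\it components}. Hence any union of components
is again a fixed point. We call a fixed point {\it connected} if it
has one component.

\begin{lemma}
\label{le:conn}
(i) If $\alpha\lambda<1$, there is $C$ such that w.h.p.\ every
connected fixed point with at most $\ln\ln N$ external elements has
size at most $C\ln N$.

(ii) If $\lambda<1$ and $\alpha$ is close enough to one, there is
$\gamma>0$ such that, for large $N$ and all $s_0\ge1$, a connected
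fixed point of size at least $s_0$ exists with probability at most
$N^3e^{-\gamma s_0}$.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$. Let $x$ have $j$ external and $k$ regulated
elements, with $1\le s=j+k\le\epsilon N$. Put $\delta=s/N$ and
$t=\epsilon/\delta\in[1,N]$. Let $\ell_a$ count the slots of gate $a$
wired into $x$, and let $Y=\sum_a(\ell_a-1)_+$.

If $x$ is a fixed point, then $\ell_a\ge1$ for every regulated
$a\in x$. If it is also connected, then
\[
s-1\le\sum_a(\ell_a+1_{a\in x}-1)_+=k+Y ,
\]
so $Y\ge j-1$. Thus $x$ is a connected fixed point with probability at
most $t^{1-j}\,\EE^*[t^Y1_{x\in S}]$.

This expectation factorises over the gates. For one gate,
\[
\EE^*[t^{\ell_a-1};\ell_a\ge2]\le\sum_{m\ge2}\binom Km\delta^mt^{m-1}
\le2^K\epsilon\delta,\qquad
\PP^*[\ell_a=1,F_a(x)=1]=\lambda\delta(1-\delta)^{K-1}.
\]
A gate in $x$ therefore contributes at most
$(\lambda+2^K\epsilon)\delta$, and any other gate at most
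$1-\lambda\delta(1-K\epsilon)+2^K\epsilon\delta$. There are at most
$n^jM^k/(j!\,k!)$ choices of $x$. For large $N$, the expected number of
connected fixed points with parameters $j,k$ is thus at most
\begin{equation}
\label{eq:conn}
N\,\frac{(\beta s)^j}{j!}\,\frac{(\mu_+s)^k}{k!}\,e^{-\mu_-s},
\qquad\beta=\frac n{\epsilon N},\quad\mu_\pm=\alpha\lambda\pm c\epsilon,
\end{equation}
where $c$ depends only on $K$.

For $s>\epsilon N$ we use (\ref{eq:first}), in which the binomial
variable has mean at most $\lambda sM/N$. Suppose $\alpha\lambda<1$ and
$j\le(1-\alpha\lambda)\epsilon N/3$. Then $k$ exceeds this mean by at
least $(1-\alpha\lambda)\epsilon N/2$, and Hoeffding's inequality bounds
(\ref{eq:first}) by
\begin{equation}
\label{eq:large}
\binom nj\exp\{-(1-\alpha\lambda)^2\epsilon^2N/2\}.
\end{equation}

For (i), choose $\epsilon$ with $\mu_+e^{1-\mu_-}<1$, which is possible
because $\mu e^{1-\mu}<1$ for $\mu<1$. Since $s^k/k!\le e^s$, the bound
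(\ref{eq:conn}) is at most $N(\beta s/\mu_+)^j(\mu_+e^{1-\mu_-})^s$.
For $j\le\ln\ln N$ and $s\ge\ln N$, the factor $(\beta s/\mu_+)^j$ is
$e^{o(s)}$ and $\binom nj=e^{o(N)}$. The two bounds therefore sum to
$o(1)$ over these $j$ and over $s>C\ln N$, if $C$ is large.

For (ii), the binomial theorem bounds the sum of (\ref{eq:conn}) over
$j+k=s$ by $N[(\beta+\mu_+)e^{1-\mu_-}]^s$. First fix $\epsilon$ with
$(\lambda+c\epsilon)e^{1-\lambda+c\epsilon}<1$. Then take $\alpha$ so
close to one that the bracket stays below a constant less than one,
and that $n\le(1-\lambda)^2\epsilon^2N/4$ for large $N$. Now
(\ref{eq:large}) applies to every $j$ and is exponentially small in
$N$. Summing gives the claim.
\end{proof}

\subsection{Combining the two estimates}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Take $R=C\ln N$ and draw the network from the size-biased law
$\hat\PP=(Z/2^n)\PP$. By (\ref{eq:plant}), centring it at a uniform
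fixed point gives the law $\PP^*$.

Choose independently two uniform points $x,x'\in S$ and a uniform
target $\xi\in\{0,1\}^n$. Starting from $x$, go through the external
variables in order, applying $I_i$ whenever $x_i\ne\xi_i$. Call the
result $y$. The bits $x_i\oplus\xi_i$ are independent of $x$ and of the
network, and each $I_i$ permutes $S$. Every intermediate point is
therefore uniform on $S$. By Lemma~\ref{le:free}, the expected number
of $i$ with $y_i\ne\xi_i$ is $O(1)$. Obtain $y'$ from $x'$ in the same
way.

W.h.p.\ $y$ and $y'$ differ in at most $\ln\ln N$ external variables.
Centre at $y$ and apply Lemma~\ref{le:conn}(i). W.h.p.\ all components
of $y\oplus y'$ have size at most $C\ln N$, and flipping them in turn
joins $y$ to $y'$. So $x$ and $x'$ lie w.h.p.\ in the same
$(C\ln N)$-cluster. Given the network, the probability of this event
is at most $|\mathcal C_{\max}|/Z$. Hence
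\[
2^{-n}\,\EE\,(Z-|\mathcal C_{\max}|)
=\hat\EE\,(1-|\mathcal C_{\max}|/Z)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Since $S$ may be empty, we centre at an approximate fixed point. Draw
a network $\mathcal G_0$ from $\PP$. Negate each of its functions
independently with probability $1/2$ to get a network $\mathcal G$,
again of law $\PP$. Take an independent uniform $x\in\{0,1\}^N$. For
each gate $a$ of $\mathcal G$ violated by $x$, in order, apply the
involution $I_a$ with $R=C\ln N$. These involutions are the same for
both networks. Call the result $\sigma$.

The set of gates of $\mathcal G$ violated by $x$ is independent of
$(\mathcal G_0,x)$. Every intermediate point $y$, including $\sigma$,
is therefore uniform and independent of $\mathcal G_0$. Consequently
the network $\mathcal G_y$ with functions
$z\mapsto F_a(y\oplus z)\oplus F_a(y)$ has law $\PP^*$. By
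Lemma~\ref{le:free}, the set $B$ of gates of $\mathcal G$ violated by
$\sigma$ has expected size $O(1)$. So $|B|\le\ln\ln N$ w.h.p.

Deleting any prescribed set of at most $\ln\ln N$ gates from
$\mathcal G_\sigma$ gives a planted network with the same limiting
$\alpha$. Apply Lemma~\ref{le:conn}(ii) with $s_0=\ln^{3/2}N$, and take
a union bound over the $e^{O(\ln N\ln\ln N)}$ such sets. W.h.p.\ every
connected fixed point of $\mathcal G_\sigma-B$ has size below $s_0$.

Now let $y$ be any fixed point of $\mathcal G$. Then $y\oplus\sigma$ is
a fixed point of $\mathcal G_\sigma-B$. In $y$, flip one at a time
those components of $y\oplus\sigma$ that contain no variable of a gate
in $B$. Each step has size below $s_0$ and keeps all gates of
$\mathcal G$ satisfied. The final point is within distance
$(K+1)|B|s_0\le\frac12\ln^2N$ of $\sigma$. Any two such final points
are one step apart.
\end{proof}

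\section{The complex phase}
\label{sec:complex}

We prove (\ref{eq:frozen}) w.h.p.\ for the cluster of $0$ under
$\PP^*$, which suffices by (\ref{eq:plant}). Clusters grow with $r$, so
each bound in Theorem~\ref{th:main}(c) needs checking only at one end
of the range of $r$.

\subsection{Warning propagation}

The factor graph is the bipartite multigraph on variables and gates,
with an edge for every slot and every output. An {\it arc} is a
variable together with one of its edges. It is an {\it input arc} if
that edge is a slot, and an {\it output arc} otherwise. We also give
every external variable one output arc without an edge.

The {\it tree} of an arc $(v,e)$ has this arc as its root. Below it
are the gates reached through the edges at $v$ other than $e$. Below
each gate are the arcs formed by its remaining edges, and so on. We
call the arcs in the tree {\it nodes}, and depth counts their
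generations. Different nodes are treated as different variables, so
every fixed point lifts to a satisfying assignment of the tree.

To any fixed depth, the tree converges to a branching process. For
each $j$, a node is read through slot $j$ by a Poisson$(\alpha)$ number
of gates. An input node also has its own gate with probability
$\alpha$. All functions are independent copies of $F^*$. The
neighbourhoods of fixed radius of two random arcs are w.h.p.\ disjoint
and acyclic, and they are asymptotically independent. By Chebyshev's
inequality, the frequency of any property of such a neighbourhood
converges in probability to its branching-process value. This holds
among input arcs, among output arcs, and among the output arcs of
external variables.

Mark some nodes at depth $L$. The root is {\it forced} if it vanishes
in every satisfying assignment of the depth-$L$ tree that vanishes on
the marks. Suppose that input and output nodes are marked
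independently with probabilities $w=(p,q)$, and first let $L=1$. The
root's own gate forces it with probability $f(p)$. A gate reading the
root through slot $j$ forces it exactly when its output is marked and
$F^*(T\cup\{j\})=1$ for all sets $T$ of unmarked slots. The number of
such gates is Poisson with mean $\alpha qb(p)$. By induction, input
and output roots are forced from depth $L$ with probabilities
$\Phi_\alpha^L(w)$. Recursions of this kind are the usual cavity
description of freezing \cite{Semerjian}.

This gives the upper bound in (\ref{eq:frozen}). Mark all nodes at a
large depth $L$. W.h.p., for all but $(q_\alpha+\epsilon)n$ external
variables, the output arc is not forced and its neighbourhood is a
tree with at most $\ln N$ vertices. Such a tree has a satisfying
assignment equal to one at the root and zero at depth $L$. Extended by
zero, it is a fixed point within distance $\ln N$ of $0$.

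\subsection{Robust warnings}

The lower bound must exclude rearrangements of linear size, which
bounded neighbourhoods do not detect. We first show that most warnings
tolerate two errors. The thinning step is the sprinkling argument of
percolation theory \cite{ACCFR}.

Call the root {\it robustly forced} if it remains forced after
deleting any set of at most two marks, and every node of depth less
than $L$ has at most $d$ gates directly below it. Let $\Psi(w)$ be the
pair of probabilities of this event. It is non-decreasing in $w$.

\begin{lemma}
\label{le:robust}
If $\alpha'<\alpha$ and $q_{\alpha'}>0$, there are $L$, $d$ and
$w\ge(p_{\alpha'},q_{\alpha'})$ with $\Psi(w)\ge w$.
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_\alpha$ and $u=(p_{\alpha'},q_{\alpha'})$. Since
$q_{\alpha'}b(p_{\alpha'})>0$, both coordinates of $\Phi(u)$ strictly
exceed those of $u$. Choose $w$ with $u<w<\Phi(u)$ strictly in both
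coordinates. For $L\ge1$,
\[
\Phi(u)\le\Phi^L(u)\le\Phi^L(w)\le\Phi^{L+1}(u).
\]
The sequence $\Phi^L(u)$ is increasing and bounded, so
$\Phi^L(w)-\Phi^L(u)\to0$.

Obtain $u$-marks by deleting $w$-marks independently. Each mark is
deleted with probability at least $\tau=\min_i(1-u_i/w_i)>0$. If some
set of at most two marks is needed to force the root, the thinning
deletes it with probability at least $\tau^2$. The probability that
the root is forced but has such a set is therefore at most
$\tau^{-2}[\Phi^L(w)-\Phi^L(u)]$, which tends to zero. Since
$\Phi^L(w)\ge\Phi(u)>w$, it suffices to take $L$ large and then $d$
large.
\end{proof}

We combine this redundancy with the sparsity of small subgraphs, in
the spirit of expander codes \cite{SS}. The following form of sparsity
is standard.

\begin{lemma}
\label{le:sparse}
For every $\gamma>0$ there is $\eta_0>0$ such that w.h.p.\ no subgraph
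of the factor graph with $1\le s\le\eta_0N$ vertices has at least
$(1+\gamma)s$ edges.
\end{lemma}

\begin{proof}
Identify each gate of such a subgraph with its output variable. This
leaves $s'\le s$ variables and removes at most $s-s'$ edges. So at
least $(1+\gamma)s'$ slots of these variables' gates are wired into
the same set of variables. The probability that such a set exists is
at most
\[
\sum_{1\le s'\le\eta_0N}\binom N{s'}2^{Ks'}
\Big(\frac{s'}N\Big)^{(1+\gamma)s'}
\le\sum_{1\le s'\le\eta_0N}
\Big[e\,2^K\Big(\frac{s'}N\Big)^{\gamma}\Big]^{s'},
\]
which is $o(1)$ for small $\eta_0$.
\end{proof}

\begin{proof}[Proof of the lower bound in (\ref{eq:frozen})]
We may assume $q_\alpha^->\epsilon$. Apply Lemma~\ref{le:robust} with
$q_{\alpha'}>q_\alpha^--\epsilon/2$. Let $\mathcal R_0$ be the set of
all arcs. Let $\mathcal R_{m+1}$ consist of the arcs that are robustly
forced when the depth-$L$ nodes in $\mathcal R_m$ are marked. These
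sets decrease. For fixed $m$, their frequencies converge to
$\Psi^m(1,1)\ge w$, because the subtrees at depth $L$ of the branching
process are independent given the types of their roots. The sequence
$\Psi^m(1,1)$ converges. So for any $\epsilon'>0$ there is $m\ge1$ such
that w.h.p.
\[
|\mathcal R_m\setminus\mathcal R_{m+1}|\le\epsilon'N .
\]
Let $X$ be the set of variables of the arcs in
$\mathcal R_m\setminus\mathcal R_{m+1}$.

Let $U$ be any union of fixed points, and let $\Delta$ be the set of
arcs in $\mathcal R_m$ whose variable is in $U$. We show that there is
a range of values that $|\Delta|$ cannot take.

Take an arc in $\Delta\cap\mathcal R_{m+1}$ and a fixed point
$x\subseteq U$ containing its variable. The lift of $x$ equals one at
the root. By robustness it equals one on at least three marked nodes,
and the corresponding arcs lie in $\Delta$. Select three such nodes
and project their paths from the root to the factor graph. Let $H$ be
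the union of these walks over all arcs in
$\Delta\cap\mathcal R_{m+1}$. Obtain $H'$ from $H$ by repeatedly
deleting vertices outside $X$ of degree at most one. In $H$, gates
have degree at most $K+1$. Variables have degree at most $d+1$; at
depth $L$ this follows from $\Delta\subseteq\mathcal R_1$.

A selected walk that ends at an arc $(v,e)$ enters $v$ through $e$.
Unless $v\in X$, this arc has selected walks of its own, and they
leave $v$ through other edges. Hence the tree path between two of the
three selected nodes projects to a non-backtracking walk in $H$ that
can be prolonged, at both ends, forever or until it reaches $X$. The
prolonged walk lies in $H'$, since none of its vertices can be the
first to be deleted.

The three tree paths between the selected nodes meet at one vertex,
where they use three different edges. These edges remain different in
the factor graph. So every arc of $\Delta\cap\mathcal R_{m+1}$ has a
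vertex of $H'$-degree at least three within distance $2L$ in $H$.

It follows that, for a constant $C_1\ge1$ depending only on $K,L,d$,
the graph $H'$ has at most $C_1|\Delta|$ vertices, of which at least
$(|\Delta|-\epsilon'N)/C_1$ have degree three or more. At most
$\epsilon'N$ have degree below two. Therefore
\[
|E(H')|-|V(H')|\ge\frac{|\Delta|-\epsilon'N}{2C_1}-\epsilon'N
\ge\frac{|\Delta|}{4C_1}
\qquad\text{if }|\Delta|\ge6C_1\epsilon'N .
\]
Apply Lemma~\ref{le:sparse} with $\gamma=1/(4C_1^2)$ and put
$\eta_1=\eta_0/C_1$. W.h.p., simultaneously for all $U$,
\begin{equation}
\label{eq:gap}
|\Delta|\notin[\,6C_1\epsilon'N,\ \eta_1N\,].
\end{equation}

Neither $C_1$ nor $\eta_1$ depends on $\epsilon'$ or $m$. We can thus
choose $6C_1\epsilon'<\min\{\eta_1/2,(1-\alpha)\epsilon/3\}$, and we set
$\eta=\eta_1/(2d+4)$. List the $\eta N$-cluster of $0$, starting from
$0$, so that each later point is within $\eta N$ of an earlier one.
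Let $U$ be the union of the points listed so far. Each step adds at
most $\eta N$ variables to $U$, and hence at most
$(d+2)\eta N=\eta_1N/2$ arcs to $\Delta$. So $|\Delta|$, which starts
at zero, cannot cross the interval (\ref{eq:gap}).

At the end, every external variable whose output arc is in
$\mathcal R_m\setminus\Delta$ vanishes on the whole cluster. There are
at least
$(q_{\alpha'}-o(1))n-6C_1\epsilon'N\ge(q_\alpha^--\epsilon)n$ of them.
\end{proof}

\subsection{Cluster sizes and the freezing line}

\begin{proof}[Proof of (\ref{eq:size})]
Call a fixed point {\it crowded} if more than $N^2$ fixed points share
its external configuration. The sum of (\ref{eq:first}) over $k$ at
$j=0$ is at most $M+1$. By Markov's inequality and (\ref{eq:plant}),
the crowded points are negligible. A cluster with at least
$(q_\alpha^--\epsilon/2)n$ frozen external variables has at most
$N^22^{(1-q_\alpha^-+\epsilon/2)n}$ points that are not crowded. If it
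violates the upper bound, then for large $N$ at least half of its
points are crowded. The union of such clusters is therefore
negligible. Together with (\ref{eq:frozen}) for $\epsilon/2$, this
proves the upper bound.

For the lower bound, let $g(x)$ be the number of external $i$ for
which $x$ is $i$-free, with a large constant cut-off $R$. Freeness then
depends on a neighbourhood of bounded radius. By Lemma~\ref{le:free}
and the convergence of local frequencies, the points with
$g(x)<(1-\zeta(\alpha\lambda)-\epsilon/2)n$ are negligible.

Let $x$ be uniform on an $r$-cluster $\mathcal C$ with $r\ge R$, and
let $\xi$ be its external part. The involution $I_i$ preserves
$\mathcal C$. So, given that $x$ is $i$-free and given
$(\xi_j)_{j\ne i}$, the bit $\xi_i$ is uniform. The chain rule for the
Shannon entropy $\mathsf H$, in bits, yields
\[
\log_2|\mathcal C|\ge\mathsf H(\xi)
\ge\sum_i\mathsf H\big(\xi_i\,\big|\,(\xi_j)_{j\ne i}\big)
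\ge\frac1{|\mathcal C|}\sum_{x\in\mathcal C}g(x).
\]
If $\mathcal C$ violates the lower bound, at least a fraction
$\epsilon/2$ of its points must belong to the negligible set just
described. Hence the union of these clusters is negligible too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(d)]
Since $b\le\lambda$, we have $q_\alpha\le1-e^{-\alpha\lambda q_\alpha}$.
This gives $q_\alpha\le\zeta(\alpha\lambda)$, which settles the case
$\lambda\le1$.

Let $\lambda>1$. The same inequality gives $\alpha_f\ge1/\lambda$. By
strict concavity, every $q$ slightly below $\zeta(\lambda)$ satisfies
$1-e^{-\lambda q}>q$ and $\lambda e^{-\lambda q}<1$. Using
$b(1)=\lambda$ and $1-f(1-u)=\lambda u+O(u^2)$, we find
\[
\Phi_1(1-u,q)=\big(1-\lambda e^{-\lambda q}u+O(u^2),\
1-e^{-\lambda q}+O(u)\big).
\]
For small $u>0$ this exceeds $(1-u,q)$ strictly in both coordinates.
By continuity the same holds for $\Phi_\alpha$ with $\alpha$ near one,
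and then $q_\alpha\ge q$. Thus $q_\alpha\to\zeta(\lambda)$ and
$\alpha_f<1$.

Finally, $b(p)\ge\lambda p^{K-1}$. For $q=1-e^{-y}$ we therefore have
$\Phi_\alpha(q,q)\ge(q,q)$ whenever $\alpha\lambda q^K\ge y$. This gives
$\lambda\alpha_f\le c_K$.
\end{proof}

\section{$K=2$ and beyond}
\label{sec:K}

\subsection{$K=2$}

Let a function be of XOR type with probability $\chi$ and of AND-OR
type otherwise. Then
\[
\lambda=1+\chi,\qquad f(p)=(1-\chi)p+\chi p^2,\qquad
b(p)=(1-\chi)\frac{1+p}2+2\chi p .
\]
Since $f(p)\le p$, Theorem~\ref{th:count} proves the entropy
$(1-\alpha)\ln2$ for all $\chi$ and all $\alpha<1$. Here a negligible
set is simply a vanishing fraction of $S$. Almost all fixed points
form one cluster for $\alpha<1/(1+\chi)$, which is the percolation line
for external regulation in \cite{CLPWZ}. A complex phase exists for
every $\chi>0$. At $\chi=1$, the fixed-point equations of
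(\ref{eq:wp}) are the leaf-removal equations of \cite{CLPWZ}, with
$p=1-t_{\rm in}$ and $q=1-t_{\rm out}$. So $\alpha_f$ equals the
threshold $0.8839$ computed there.

\subsection{$K=3$}

Colour the vertices of the $K$-cube by the values of a function. For
its class, $\lambda$ is the number of bichromatic edges divided by
$2^{K-1}$. For $K=3$, the number of monochromatic edges, used in
\cite{CLPWZ} as an informal distance from XOR, is thus $12-4\lambda$.

A set of one, two, three or four vertices of the cube spans at most
$0,1,2,4$ edges respectively. So it has at most four boundary edges
only if it is a vertex, an edge or a face. Among the classes that
depend on all three inputs, AND-OR is therefore the only one without a
complex phase, as observed numerically in \cite{CLPWZ}.

The conjecture on mixtures fails. Adding a fraction $\chi$ of 3-XOR
functions to 3-AND-OR gives $\lambda=(3+9\chi)/4$, so a complex phase
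exists if and only if $\chi>1/9$. For $\chi<1/9$,
Theorem~\ref{th:main}(b) excludes even atypical separated clusters near
$\alpha=1$.

\subsection{$K\ge4$}

\begin{itemize}
\item[(i)] The function ``all inputs are equal'' depends on every input
and is not canalising. It has $2K$ bichromatic edges, so
$\lambda=K2^{2-K}$. Its class has no complex phase for any $K\ge4$. For
$K\ge5$ it has w.h.p.\ at most one cluster near $\alpha=1$. Hence the
conjecture on pure classes also fails.
\item[(ii)] Taking $y=\ln K+\ln\ln K$ gives
$c_K\le\ln K+\ln\ln K+O(1)$. The class of the majority function, for
odd $K$, has $\lambda\sim\sqrt{2K/\pi}$. It is therefore complex at all
densities above $\alpha_f=O(\ln K/\sqrt K)$.
\end{itemize}

\section{Conclusion and outlook}
\label{sec:concl}

For negation-symmetric ensembles, the mean sensitivity decides whether
a complex regulatory phase exists.
\begin{itemize}
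\item If $\lambda\le1$, then at every $\alpha<1$ all but a negligible
set of fixed points are connected by steps of logarithmic size.
\item If $\lambda>1$, then above the explicit density $\alpha_f<1$ the
external variables freeze in positive proportion, and typical fixed
points split into exponentially many separated clusters. Their
complexity obeys Eq.~(\ref{eq:slope}), whose leading term depends only
on $\lambda$.
\end{itemize}

We have not located the onset of clustering within the window
$1/\lambda\le\alpha\le\alpha_f$, where clusters might separate before
external variables freeze. Also, except in Theorem~\ref{th:main}(b), our
statements concern typical fixed points. Atypical clusters may be more
numerous, so the complexity measured by survey propagation in
\cite{CLPWZ} need not equal (\ref{eq:slope}). Ensembles without
negation symmetry are a further open case.

\appendix

\section{The number of fixed points}
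\label{app:count}

We prove Theorem~\ref{th:count} by small subgraph conditioning
\cite{RW,Janson}. Related second moments appear in \cite{LPPZ,MTBD}.
The role of short cycles in ordered networks without external
variables is described in \cite{MTBD}.

\subsection{The second moment}

Use spins $\pm1$, and identify $F$ with its multilinear extension,
whose coefficients are $\hat F(T)$. Then
\[
\Gamma(\rho):=\sum_T\EE[\hat F(T)^2]\,\rho^{|T|}
=1-2\phi\big(\tfrac{1-\rho}2\big).
\]
With $\rho=1-2\delta$, the equation for $\delta_*$ becomes
$\rho=\alpha\Gamma(\rho)$. It has no root in $[-1,0)$, since
$\Gamma(\rho)\ge-|\rho|$. On $[0,1]$, the function
$\alpha\Gamma(\rho)-\rho$ is convex, non-negative at $0$ and negative
at $1$. It therefore has a unique root $\rho_*$, and
$\kappa=\alpha\Gamma'(\rho_*)\in[0,1)$.

Put $W_N=Z/2^n$. By (\ref{eq:plant}) and (\ref{eq:first}),
\[
\EE W_N^2=\sum_s\PP\big[\Bin(n,\tfrac12)+\Bin(M,\phi(s/N))=s\big],
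\]
with independent binomials. The mean of their sum, minus $s$, has a
single zero $s_N\sim\delta_*N$, with slope $\kappa-1+o(1)$ there. Its
absolute value is at least a constant times $|s-s_N|$. By Hoeffding's
inequality, the terms with $|s-s_N|>\sqrt N\ln N$ contribute $o(1)$.

For the remaining terms we use the local limit theorem for a sum of
independent Bernoulli variables of total variance $V$: its point
probabilities differ from the matching Gaussian density by $O(1/V)$,
uniformly (see \cite{Pitman}). Here $V/N$ tends to a positive
constant. Summing the Gaussian densities over $s$ gives
\begin{equation}
\label{eq:second}
\EE W_N^2\to1/(1-\kappa).
\end{equation}

\subsection{The contribution of feedback loops}

Consider the random tree of ancestors of a variable, in which each
vertex has a gate with probability $\alpha$. Give the value $0$ to
external vertices and to vertices at depth $R$, and evaluate the
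multilinear functions to get a value $m_R\in[-1,1]$ at the root. By
output symmetry and multilinearity, $m_R$ is a symmetric martingale.
Call its limit $m_\infty$. The moments $\rho_R=\EE m_R^2$ satisfy
$\rho_0=0$ and $\rho_{R+1}=\alpha\Gamma(\rho_R)$, so
$\rho_R\uparrow\rho_*$.

For $R\le\infty$, let $\theta=\partial_jF(m_R^1,\dots,m_R^K)$, with a
uniform slot $j$ and independent copies of $m_R$. Then $|\theta|\le1$,
$\EE\theta=0$ and
$\alpha K\,\EE\theta^2=\alpha\Gamma'(\rho_R)=:\kappa_R$. For each
$\ell\ge1$, take a Poisson number, of mean $(\alpha K)^\ell/\ell$, of
weights $\Theta_{\ell,i}$. Each is a product of $\ell$ copies of
$\theta$, and all choices are independent. Define
\begin{equation}
\label{eq:W}
W_{L,R}=\prod_{\ell\le L}\prod_i(1+\Theta_{\ell,i}),\qquad
W=\lim_{L\to\infty}W_{L,\infty}.
\end{equation}
We have $\EE W_{L,R}=1$ and
$\EE W_{L,R}^2=\exp\sum_{\ell\le L}\kappa_R^\ell/\ell$. So $W$ is the
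limit of a martingale with bounded second moments, $\EE W=1$ and
$\EE W^2=1/(1-\kappa)$. Also $W_{L,R}\to W_{L,\infty}$ in distribution
as $R\to\infty$.

Fix finite $L$ and $R$. A {\it decorated cycle} is a directed cycle of
$\ell\le L$ gates, together with the depth-$R$ ancestor trees of its
other slots and all the functions involved. All its vertices must be
distinct. Its weight $\Theta$ is the product, along the cycle, of the
derivatives with respect to the cycle slots, evaluated at the values
$m_R$ of the side trees. Let $\mathbf X$ be the finite vector that
counts decorated cycles by isomorphism type. The expected number of
length $\ell$ tends to $(\alpha K)^\ell/\ell$, and their limiting weight
distribution is that of $\Theta_{\ell,i}$. Write $\nu_\tau$ for the
limiting mean count of type $\tau$. By symmetry,
$\sum_\tau\nu_\tau\Theta_\tau=0$.

Suppose the gates in a set $B$ are prescribed so as to form disjoint
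decorated cycles. Then
\begin{equation}
\label{eq:cycle}
\EE[W_N\mid\text{gates in }B]
=2^{|B|-N}\,\#\{x\text{ satisfying }B\}=\prod(1+\Theta).
\end{equation}
Indeed, for given side inputs, the map around a cycle has the form
$s\mapsto c+s\prod\partial_jF$ on $\{\pm1\}$, and so has
$1+\prod\partial_jF$ fixed points. When the leaves are uniform, the side
inputs are independent with means $m_R$.

Two overlapping decorated cycles form a connected subgraph with more
edges than vertices. Overlapping tuples therefore contribute $O(1/N)$
to each factorial moment of $\mathbf X$. This holds also under
$\hat\PP=W_N\PP$, because the conditional mean of $W_N$ given any set
$B$ of gates is at most $2^{|B|}$. By (\ref{eq:cycle}) and the method of
factorial moments, $\mathbf X$ converges to a vector of independent
Poisson variables. Their means are $\nu_\tau$ under $\PP$ and
$\nu_\tau(1+\Theta_\tau)$ under $\hat\PP$. Hence, for each $\mathbf k$,
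\[
\EE[W_N\mid\mathbf X=\mathbf k]
=\frac{\hat\PP[\mathbf X=\mathbf k]}{\PP[\mathbf X=\mathbf k]}
\to\prod_\tau(1+\Theta_\tau)^{k_\tau}.
\]
So $\EE[W_N\mid\mathbf X]$ converges in distribution to $W_{L,R}$.
Fatou's lemma and (\ref{eq:second}) now give
\[
\limsup_N\EE\big(W_N-\EE[W_N\mid\mathbf X]\big)^2
\le\frac1{1-\kappa}-\exp\sum_{\ell\le L}\frac{\kappa_R^\ell}\ell .
\]
The right-hand side vanishes as $R\to\infty$ and then $L\to\infty$.
Therefore $W_N\to W$ in distribution.

It remains to prove positivity. The multilinear extension has modulus
one exactly when $F$ is constant on the face determined by the
arguments equal to $\pm1$. Thus $\pi=\PP[|m_\infty|=1]$ satisfies
$\pi=\alpha f(\pi)$, and the hypothesis on $f$ forces $\pi=0$. Then
$|\theta|=1$ would require $\partial_jF$ to be identically $1$ or
identically $-1$. This means that $F$ is an input or its negation,
which is excluded. So almost surely no factor of $W$ vanishes.
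Finally, $\sum_\ell\kappa^\ell/\ell<\infty$ implies that
$\sum_{\ell,i}\Theta_{\ell,i}^2$ and the martingale
$\sum_{\ell\le L}\sum_i\Theta_{\ell,i}$ converge almost surely. Hence
$W>0$. \qed

\end{document}
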